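# Convergence and Cycles of the Newton-Based AOR Method with Unequal Shifts for Generalized Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Chen, Peng and Yu for the Newton-based accelerated over-relaxation (NAOR) method requires the diagonal shift to be large enough in every row. Under their H-matrix hypothesis, we ask whether a surplus in some rows can pay for a deficit in others. With frozen signs it can: it suffices that an index $\mu$, the larger of two spectral radii, be below one. We prove that $\mu<1$ also gives global convergence of the nonlinear iteration for absolute value equations and linear complementarity problems whose matrix of moduli is diagonally symmetrizable. This includes cases in which the iteration is not a contraction in any norm. Without symmetrizability, no positive bound on $\mu$ alone guarantees convergence. For parameters $0\le\beta\le\alpha$, the condition $\mu<1$ excludes cycles of period 2, 3 and 4. If also $\alpha\ge2$, it admits attracting cycles of every period $p\ge5$, and we find the exact infimum of $\mu$ for each such period.

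**Keywords:** Newton-based AOR; generalized absolute value equation; diagonal shift; global convergence; periodic orbit

## 1. Introduction

We study the generalized absolute value equation (GAVE)

$$Ax-B|x|=b,\qquad A,B\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1}$$

which goes back to Rohn [1]. The case $B=I$ is the absolute value equation (AVE). The case $A=\mathcal M+I$, $B=\mathcal M-I$ is equivalent, through $z=|x|-x$, to the linear complementarity problem (LCP) with matrix $\mathcal M$ [2], and we call it the *LCP form*. Zhou, Wu and Li proposed the following method for (1).

**Method 1** (The NAOR method [3]). Split $A=D-L-U$ into its diagonal, strictly lower and strictly upper parts, and put $M=(D-\beta L)/\alpha$ and $N=M-A$. Given a shift $\Omega$ and a vector $x^{(0)}$, compute

$$x^{(k+1)}=(M+\Omega)^{-1}\big((N+\Omega)x^{(k)}+B|x^{(k)}|+b\big),\qquad k=0,1,\dots$$

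The case $\beta=\alpha$ is the NSOR method.

Throughout, $\alpha>0$, the matrices $D=\operatorname{diag}(d_i)$ and $\Omega$ are positive diagonal, and

$$\rho:=\rho(D^{-1}C)<1,\qquad\text{where } C:=|L|+|U|+|B|.$$

Then (1) has a unique solution $x^*$, because $x\mapsto D^{-1}((L+U)x+B|x|+b)$ contracts a weighted maximum norm. Put

$$W=2\Omega+\Big(\frac2\alpha-1\Big)D,\quad \Sigma=\operatorname{diag}(\sigma_i)=D^{-1}W,\quad \gamma=\frac\beta\alpha,\quad \tau=\max\{1,|2\gamma-1|\}.$$

In this setting, the NSOR method converges for $\alpha<2/(1+\rho)$ [3]. Chen, Peng and Yu [4] showed that a large shift permits much larger $\alpha$: the NAOR method converges if $\beta\ge0$, $\tau\rho<1$ and $\Omega\ge\frac{\alpha-1}{\alpha}D$. The last condition says that $\sigma_i\ge1$ for every $i$.

If $\Omega$ is not a multiple of $D$, some rows may have a surplus ($\sigma_i>1$) and others a deficit ($\sigma_i<1$). This can already happen for the common choice $\Omega=\omega I$. **Can the surplus pay for the deficit?** The relevant quantity turns out to be

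$$\mu:=\max\{\rho(D^{-1}C),\ \tau\rho(W^{-1}C)\},$$

with $\mu=\infty$ if some $\sigma_i\le0$. Positive $\sigma_i$ enter $\mu$ only through their products along cycles in the graph of $C$, so $\mu<1$ allows compensation. Our answer has three parts.

(i) If $\mu<1$, the iteration converges whenever the signs in $|x|$ are frozen. For the NSOR method this test is sharp (Theorem 1).

(ii) For the AVE and the LCP form with diagonally symmetrizable $C$, the same test gives global convergence of the nonlinear iteration (Theorem 2). This determines the exact range of $\alpha$ for the NSOR method, in the worst case over the matrices dominated by a given such pair (Corollary 1).

(iii) Without symmetrizability, the method can cycle for arbitrarily small $\mu$, even in LCP form. For $0\le\beta\le\alpha$ and $\alpha\ge2$, we find the sharp threshold on $\mu$ for each period $p\ge5$ (Theorem 3) and for each interval around $1$ containing the $\sigma_i$ (Theorem 4).

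The general global criteria known to us for Method 1 bound a single step. They include

$$\rho\big(|(M+\Omega)^{-1}|(|N+\Omega|+|B|)\big)<1\quad\text{and}\quad \|(M+\Omega)^{-1}(N+\Omega)\|_2+\|(M+\Omega)^{-1}B\|_2<1, \tag{2}$$

from [3] and [5], respectively. Each makes the iteration a contraction in some norm, and Example 1 shows that no such criterion can give (ii). A gap between global and frozen-sign conditions was recently observed for a related method in [6].

Our question is an analogue of the discrete-time Kalman conjecture, which is false for general feedback systems [7,8], and several of our tools come from that subject. We use Zames–Falb multipliers [9,10] and the continuation argument of [11]; see [12] for such multipliers in the analysis of algorithms. Cycles were excluded by Fourier methods in [13], and were constructed by interpolating a nonlinearity through prescribed signals in [8]. The main new ingredient is an explicit family of multipliers that works for all rows at once, however different their shifts.

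Section 2 contains the auxiliary results. Section 3 treats convergence and Section 4 treats cycles. Examples and concluding remarks follow in Sections 5 and 6.

## 2. Preliminaries

Inequalities, moduli, maxima and minima of vectors and matrices are entrywise. M-matrices are nonsingular. We write $E=|L|+|U|$ and $C=(c_{ij})$, and use the following terms.

- $C$ is *symmetrizable* if $XCX^{-1}$ is symmetric for some positive diagonal $X$.
- $(A,B)$ is *matched* if there are $\vartheta_j\in[0,1]$ with $|B_{ij}|=\vartheta_jc_{ij}$ for all $i\ne j$. This holds for the AVE ($\vartheta_j=0$), for the LCP form ($\vartheta_j=1/2$), and for diagonal $A$ ($\vartheta_j=1$).
- $(A',B')$ is *dominated* by $(A,B)$ if $A'$ has diagonal $D$, $|A'|\le|A|$ and $|B'|\le|B|$.
- A *$p$-cycle* is an orbit of Method 1 of minimal period $p$. It is *attracting* if it is locally asymptotically stable.

Since $M+\Omega=\frac12(W+D)-\gamma L$, Method 1 reads

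$$\tfrac12W(x^{(k+1)}-x^{(k)})+\tfrac12D(x^{(k+1)}+x^{(k)})=L\big(\gamma x^{(k+1)}+(1-\gamma)x^{(k)}\big)+Ux^{(k)}+B|x^{(k)}|+b. \tag{3}$$

Define

$$f_\sigma(\theta)=\Big|\tfrac\sigma2(e^{\mathrm i\theta}-1)+\tfrac12(e^{\mathrm i\theta}+1)\Big|=\sqrt{\cos^2\tfrac\theta2+\sigma^2\sin^2\tfrac\theta2}.$$

This function is monotone on $[0,\pi]$. Also $f_\tau\ge1$ and $|\gamma e^{\mathrm i\theta}+1-\gamma|=f_{2\gamma-1}(\theta)\le f_\tau(\theta)$.

Suppose that all $\sigma_i>0$, and put $s=\tau^2\sin^2(\theta/2)/f_\tau(\theta)^2\in[0,1]$. Then $(f_\sigma/f_\tau)^2=1-s+s(\sigma/\tau)^2$. Comparing quadratic, arithmetic and geometric means gives

$$H(\theta):=\operatorname{diag}\Big(\frac{d_if_{\sigma_i}(\theta)}{f_\tau(\theta)}\Big)\ \ge\ (1-s)D+s\frac W\tau\ \ge\ D\Big(\frac\Sigma\tau\Big)^s. \tag{4}$$

**Lemma 1** ([14,15]). *Let $G\ge0$ be square and let $H$ be positive diagonal.*

*(i) If $Gy\ge ry$ for some $y\ge0$, $y\neq0$, then $\rho(G)\ge r$.*

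*(ii) $H-G$ is an M-matrix if and only if $\rho(H^{-1}G)<1$, if and only if $Gv<Hv$ for some $v>0$.*

*(iii) $\rho(H^{-s}G)\le\max\{\rho(G),\rho(H^{-1}G)\}$ for $0\le s\le1$.*

Part (iii) follows from Kingman's theorem [15] that $\rho(H^{-s}G)$ is log-convex in $s$ or identically zero. For finite $\mu$ it gives

$$\rho\big((\Sigma/\tau)^{-s}D^{-1}C\big)\le\mu,\qquad 0\le s\le1. \tag{5}$$

The next lemma provides our multipliers. We write $\hat u(\theta)=\sum_ku^{(k)}e^{-\mathrm ik\theta}$.

**Lemma 2.** *Let $\kappa\ge1$, $\kappa\sigma\ge1$ and $\psi=f_\kappa f_\sigma$. Then $\psi\ge1$. Moreover, let $u\in\ell^2(\mathbb Z)$ be real and $v^{(k)}=\phi(u^{(k)})$, where $\phi$ is 1-Lipschitz and $\phi(0)=0$. Then*

$$\int_{-\pi}^{\pi}\psi|\hat v|^2\,d\theta\le\int_{-\pi}^{\pi}\psi|\hat u|^2\,d\theta.$$

**Proof.** Let $\mathcal P$ be the set of functions $\sum_{j\ge0}a_j\cos j\theta$ with summable $a_j\ge0$. It is closed under products and under sums that converge at $\theta=0$. We claim that $\psi$ is a constant minus an element of $\mathcal P$. Recall that $\sqrt{1-y}=1-\sum_{l\ge1}c_ly^l$ for $|y|<1$, with all $c_l>0$.

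Case 1: $\sigma\le1$. Expansion gives

$$\psi^2=1+\frac{\kappa^2\sigma^2-1}{2}(1-\cos\theta)+\frac{(\kappa^2-1)(1-\sigma^2)}{8}(1-\cos2\theta).$$

Thus $\psi$ is a positive multiple of $\sqrt{1-g}$ with $g\in\mathcal P$ and $g(0)<1$. The claim follows from the series.

Case 2: $\sigma>1$. With $y=\cos\theta$, the function $\psi$ is a positive multiple of $\sqrt{(1-ay)(1-a'y)}$ for some $a,a'\in[0,1)$. Put $\bar a=(a+a')/2$ and $\epsilon=|a-a'|/2$, so that $\epsilon<1-\bar a$. Then

$$\sqrt{(1-ay)(1-a'y)}=\sqrt{(1-\bar ay)^2-\epsilon^2y^2}=1-\bar ay-\sum_{l\ge1}\frac{c_l\epsilon^{2l}y^{2l}}{(1-\bar ay)^{2l-1}}.$$

Both $y$ and $(1-\bar ay)^{-1}$ lie in $\mathcal P$, so the claim holds again. (This case reflects the known fact that geometric means of complete Bernstein functions are again such functions [16].)

Since $\psi(0)=1$, we obtain $\psi=1+\sum_{j\ge1}a_j(1-\cos j\theta)$ with summable $a_j\ge0$. Hence $\psi\ge1$, and Parseval's identity gives

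$$\frac1{2\pi}\int_{-\pi}^{\pi}\psi|\hat u|^2\,d\theta=\sum_k(u^{(k)})^2+\frac12\sum_{j\ge1}a_j\sum_k(u^{(k+j)}-u^{(k)})^2.$$

No term on the right increases when $u$ is replaced by $v$. □

For $p\ge3$, put $\theta_1=2\pi/p$, $\theta_2=\lfloor(p-1)/2\rfloor\,\theta_1$ and $t_j=\sin^2(\theta_j/2)$. Define $\mu_p>0$ by

$$\mu_p^2=\min_{0\le\nu\le1}Z(\nu),\qquad Z(\nu)=t_1^\nu t_2^{1-\nu}+(1-t_1)^\nu(1-t_2)^{1-\nu}. \tag{6}$$

This minimum is the Chernoff coefficient [17] of two Bernoulli distributions.

**Lemma 3.** *(i) For each $p\ge3$ there is $s\in(0,1)$ such that $f_\sigma(\theta)\ge\mu_p\sigma^s$ for all $\sigma>0$ and $\theta_1\le|\theta|\le\theta_2$.*

*(ii) We have $\mu_3=\mu_4=1$. If $p\ge5$, then $\mu_p<1$, and there are $\nu\in(0,1)$ and $\zeta_1>1>\zeta_2>0$ such that*

$$\zeta_1^\nu\zeta_2^{1-\nu}=1,\qquad f_{\zeta_1}(\theta_1)^\nu f_{\zeta_2}(\theta_2)^{1-\nu}=\mu_p.$$

**Proof.** For $s,t\in(0,1)$, the weighted arithmetic–geometric mean inequality gives

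$$1-t+t\sigma^2\ge\chi(t)\,\sigma^{2s},\qquad \chi(t)=\Big(\frac ts\Big)^s\Big(\frac{1-t}{1-s}\Big)^{1-s}, \tag{7}$$

with equality when $\sigma^2=\frac{s(1-t)}{(1-s)t}$. If $p\in\{3,4\}$, then $t_1=t_2$ and $Z\equiv1$, and we take $s=t_1$.

If $p\ge5$, then $t_1<t_2$, so $Z$ is strictly convex with $Z(0)=Z(1)=1$. Its minimizer $\nu$ is interior, and $\mu_p<1$. Take $s=t_1^\nu t_2^{1-\nu}/Z(\nu)$. The equation $Z'(\nu)=0$ becomes

$$s\log\frac{t_1}{t_2}+(1-s)\log\frac{1-t_1}{1-t_2}=0, \tag{8}$$

that is, $\chi(t_1)=\chi(t_2)$. The choice of $s$ also gives $\chi(t_1)^\nu\chi(t_2)^{1-\nu}=Z(\nu)$, so both values equal $\mu_p^2$. Now (i) follows from (7) and the monotonicity of $f_\sigma$.

Let $\zeta_j$ be the value of $\sigma$ that gives equality in (7) at $t=t_j$. Then $\zeta_1>\zeta_2$, and $\zeta_1^\nu\zeta_2^{1-\nu}=1$ by the choice of $s$. Since $f_{\zeta_j}(\theta_j)=\mu_p\zeta_j^s$, part (ii) follows. □

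## 3. Convergence Theorems

We begin with the linear test. For a real diagonal $S$ with $|S|\le I$, let $T_S=(M+\Omega)^{-1}(N+\Omega+BS)$. The matrices $T_S$ with $|S|=I$ are the Jacobians of the iteration on the open orthants.

**Theorem 1.** *(i) If $\mu<1$, then $\rho(T_S)<1$ for every such $S$.*

*(ii) If $\beta\in\{0,\alpha\}$ and $\mu\ge1$, then Method 1 fails to converge for some pair dominated by $(A,B)$, some $b$ and some $x^{(0)}$.*

**Proof.** (i) Multiply $L$, $U$ and $B$ by $t\in[0,1]$. At $t=0$, the eigenvalues of $T_S$ are $(\sigma_i-1)/(\sigma_i+1)\in(-1,1)$. If $\rho(T_S)\ge1$ at $t=1$, then by continuity some $t$ yields an eigenvalue $e^{\mathrm i\theta}$, with eigenvector $v$. Write the eigenvalue equation in the form (3) and take moduli. This gives $H(\theta)|v|\le C|v|$. By (4), Lemma 1(i) and (5), we get $\mu\ge1$, a contradiction.

(ii) If some $\sigma_i\le0$, take $A'=D$ and $B'=0$. Since $\sigma_i>-1$, each step multiplies the $i$-th error component by $(\sigma_i-1)/(\sigma_i+1)\le-1$.

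Otherwise $r=\rho(W^{-1}C)\ge1$, and $Cv=rWv$ for some nonzero $v\ge0$. Take

$$L'=(2\gamma-1)|L|/r,\qquad U'=-|U|/r,\qquad B'=-|B|/r,\qquad b=(A'-B')v,$$

where $A'=D-L'-U'$. Since $(2\gamma-1)^2=1$, the nonnegative sequence $x^{(k)}=(1+(-1)^k)v$ satisfies (3). It is a 2-cycle. □

Our main convergence result is the following.

**Theorem 2.** *The NAOR method converges R-linearly to $x^*$, for every $b$ and every initial vector, under each of the following conditions:*

*(a) $\min\{D,W/\tau\}-C$ is an M-matrix;*

*(b) $C$ is symmetrizable, $(A,B)$ is matched, and $\mu<1$;*

*(c) $C$ is symmetrizable and $\mu<1/\sqrt2$.*

*In each case, the conclusion also holds for all pairs dominated by $(A,B)$.*

We derive all three parts from one criterion.

**Lemma 4.** *Let all $\sigma_i>0$. Suppose that there are $\delta\in[0,1)$, $g_i\ge0$ and $\lambda_i\in[0,2\delta]$ such that*

$$2y^T(Ey+|B|z)\le2\delta\,y^THy+\sum_i(g_i+\lambda_iH_{ii})(z_i^2-y_i^2) \tag{9}$$

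*for all $y,z\ge0$, both for $H=D$ and for $H=W/\tau$. Then*

$$\|x^{(k)}-x^*\|_2\le K(1-K^{-2})^{k/2}\|x^{(0)}-x^*\|_2,\qquad K=\frac{\kappa\|M+\Omega\|_2}{(1-\delta)\min_id_i},$$

*where $\kappa=\max\{1,\sigma_1^{-1},\dots,\sigma_n^{-1}\}$.*

**Proof.** Let $\phi(w)=|x^*+w|-|x^*|$. This map acts componentwise by 1-Lipschitz functions vanishing at zero. On sequences in $\mathbb R^n$ that vanish for $k<0$, define

$$\begin{aligned}(\mathcal Du)^{(k)}&=\tfrac12W(u^{(k)}-u^{(k-1)})+\tfrac12D(u^{(k)}+u^{(k-1)}),\\ (\mathcal Gu)^{(k)}&=L\big(\gamma u^{(k)}+(1-\gamma)u^{(k-1)}\big)+Uu^{(k-1)}+B\phi(u^{(k-1)}).\end{aligned}$$

For $t\in[0,1]$, consider

$$\mathcal Du-t\,\mathcal Gu=r. \tag{10}$$

The matrix $\frac12(W+D)-t\gamma L$ is invertible. So (10) has exactly one solution $u$ for each $r$, and $u^{(k)}$ depends only on $r^{(0)},\dots,r^{(k)}$.

*Step 1: a bound for square-summable solutions.* Suppose that $u,r\in\ell^2$ satisfy (10). Put $y=|\hat u(\theta)|$ and $z=|\widehat{\phi(u)}(\theta)|$. Transforming (10) and taking moduli gives

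$$f_\tau H(\theta)y\le f_\tau(Ey+|B|z)+|\hat r|. \tag{11}$$

The right side of (9) is affine and nondecreasing in the entries of $H$. By the first inequality in (4), it follows that (9) also holds for $H=H(\theta)$. Multiply (11) by $2f_\kappa y^T$, and use (9) and $f_\kappa\le\kappa$:

$$2(1-\delta)\sum_id_if_\kappa f_{\sigma_i}y_i^2\le\sum_i\big(g_if_\kappa f_\tau+\lambda_id_if_\kappa f_{\sigma_i}\big)(z_i^2-y_i^2)+2\kappa\,y^T|\hat r|.$$

By Lemma 2, the sum on the right has a nonpositive integral over $[-\pi,\pi]$, and $f_\kappa f_{\sigma_i}\ge1$. Parseval's identity and the Cauchy–Schwarz inequality now give

$$\|u\|_{\ell^2}\le K_1\|r\|_{\ell^2},\qquad K_1=\frac{\kappa}{(1-\delta)\min_id_i}. \tag{12}$$

*Step 2: solutions are square-summable.* Call $t$ good if $r\in\ell^2$ implies $u\in\ell^2$ in (10). The value $t=0$ is good, since $|\sigma_i-1|<\sigma_i+1$. Let $\|u\|_{[m]}$ be the Euclidean norm of $(u^{(0)},\dots,u^{(m)})$. There is $K_2>0$ with $\|\mathcal Gu\|_{[m]}\le K_2\|u\|_{[m]}$ for all $u$ and $m$.

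Let $t$ be good. Truncating $r$ after time $m$ and applying (12) shows that $\|u\|_{[m]}\le K_1\|r\|_{[m]}$ for every solution of (10).

Now let $|t'-t|\le1/(2K_1K_2)$ and $\mathcal Du-t'\mathcal Gu=r\in\ell^2$. Then $u$ solves (10) with right side $r+(t'-t)\mathcal Gu$. Hence

$$\|u\|_{[m]}\le K_1\|r\|_{\ell^2}+\tfrac12\|u\|_{[m]}\qquad\text{for all }m,$$

so $t'$ is good. Finitely many such steps show that $t=1$ is good.

*Step 3: the rate.* By (3), the error $e^{(k)}=x^{(k)}-x^*$, extended by zero to $k<0$, solves (10) with $t=1$, $r^{(0)}=(M+\Omega)e^{(0)}$ and all other $r^{(k)}=0$. Put $R_k=\sum_{j\ge k}\|e^{(j)}\|_2^2$. Steps 1 and 2 give $R_0\le K^2\|e^{(0)}\|_2^2$. Restarting at $x^{(k)}$ gives $R_k\le K^2\|e^{(k)}\|_2^2$. Therefore $R_{k+1}\le(1-K^{-2})R_k$, and the estimate follows. □

**Proof of Theorem 2.** Each of the three conditions forces all $\sigma_i>0$. For positive diagonal $X$, the substitution $(A,B,b,x)\mapsto(XAX^{-1},XBX^{-1},Xb,Xx)$ maps iterates to iterates. It preserves $D$, $W$, $\mu$, domination and the matching property. So it suffices to verify (9) after such a substitution. Inequality (9) then passes to all dominated pairs.

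(a) Let $H_0=\min\{D,W/\tau\}$. Choose $v,w>0$ with $Cv<H_0v$ and $C^Tw<H_0w$. After scaling by $X=\operatorname{diag}(\sqrt{w_i/v_i})$, we may assume that $v=w$. Choose $\delta<1$ with $Cv\le\delta H_0v$ and $C^Tv\le\delta H_0v$. Apply $2y_iz_j\le(v_j/v_i)y_i^2+(v_i/v_j)z_j^2$, and the same bound with $y_j$ in place of $z_j$. This gives

$$2y^T(Ey+|B|z)\le\sum_i\frac{(Cv+C^Tv)_i}{v_i}y_i^2+\sum_i\frac{(|B|^Tv)_i}{v_i}(z_i^2-y_i^2),$$

which implies (9) with $\lambda_i=0$.

For (b) and (c), we may assume that $C$ is symmetric. Then $\mu H-C$ is positive semidefinite for $H\in\{D,W/\tau\}$. We use the following fact. If $C'\ge0$ is symmetric, $G$ is diagonal and $G-C'$ is positive semidefinite, then

$$2y^TC'w\le y^TGy+w^TGw. \tag{13}$$

Indeed, $|u^TC'u|\le|u|^TC'|u|\le u^TGu$ for all $u$, and we apply this to $u=y\pm w$.

(b) Let $\Delta=\operatorname{diag}(c_{ii})$ and $w_i=(1-\vartheta_i)y_i+\vartheta_iz_i$. Since the pair is matched,

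$$Ey+|B|z=\Delta z+(C-\Delta)w.$$

Apply (13) with $C'=C-\Delta$ and $G=\mu H-\Delta\ge0$, and use

$$2y_iz_i\le2y_i^2+(z_i^2-y_i^2),\qquad w_i^2\le y_i^2+\vartheta_i(z_i^2-y_i^2).$$

We obtain (9) with $\delta=\mu$, $g_i=(1-\vartheta_i)c_{ii}$ and $\lambda_i=\mu\vartheta_i$.

(c) Let $w=\max\{y,z\}$. Then $Ey+|B|z\le Cw$ and $w_i^2\le2y_i^2+(z_i^2-y_i^2)$. Apply (13) to $2^{1/4}y$ and $2^{-1/4}w$, with $C'=C$ and $G=\mu H$. We obtain (9) with $\delta=\sqrt2\,\mu$, $g_i=0$ and $\lambda_i=\mu/\sqrt2$. □

**Corollary 1.** *Let $C$ be symmetrizable and let $(A,B)$ be matched. Let $\lambda_*$ be the largest real eigenvalue of $D^{-1}(C-2\Omega)$. The NSOR method converges for all pairs dominated by $(A,B)$, all $b$ and all initial vectors if and only if*

$$\alpha(1+\lambda_*)<2.$$

*For $\Omega=\omega I$, this holds for every $\alpha>0$ if and only if $\omega\ge\frac12\rho(|A|+|B|)$.*

**Proof.** By Theorems 1(ii) and 2(b), the exact condition is $\mu<1$. This means that $W-C$ is an M-matrix. A Z-matrix is an M-matrix exactly when its real eigenvalues are positive [14]. The first statement therefore follows from

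$$D^{-1}(W-C)=(2/\alpha-1)I-D^{-1}(C-2\Omega).$$

For $\Omega=\omega I$ we have $W-C=2\omega I-(|A|+|B|)+(2/\alpha)D$. This is an M-matrix for all $\alpha>0$ exactly when $2\omega\ge\rho(|A|+|B|)$. □

**Remark 1.** We compare Theorem 2 with the theorem of [4].

(i) If $W\ge D$ and $\tau\rho<1$, then $\min\{D,W/\tau\}\ge D/\tau$, so (a) holds. Thus Theorem 2 contains that theorem.

(ii) For $0\le\beta\le\alpha$, the comparison matrix $\langle M+\Omega\rangle-|N+\Omega|-|B|$ used in [4] equals $\min\{D,W\}-C$. In this range, (a) is what the argument of [4] gives when it is pushed to its limit. The minimum discards every surplus, whereas (b) and (c) make use of it.

## 4. Cycles and Sharp Thresholds

In this section $0\le\beta\le\alpha$, so $\tau=1$. No symmetry is assumed, and the dimension is arbitrary.

**Theorem 3.** *Let $0\le\beta\le\alpha$. Put $\mu_2=1$, and define $\mu_p$ by (6) for $p\ge3$.*

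*(i) If the NAOR method has a $p$-cycle with $p\ge2$, then $\mu\ge\mu_p$. In particular, $\mu<1$ excludes the periods $2$, $3$ and $4$.*

*(ii) Let $\alpha\ge2$, $p\ge5$ and $\mu_p<\mu'\le1$. There are a GAVE in LCP form and a positive diagonal $\Omega$ such that $\mu<\mu'$ and the NAOR method has an attracting $p$-cycle.*

**Theorem 4.** *Let $0\le\beta\le\alpha$ and $a_-,a_+>0$, and put*

$$\mu_*=\exp\Big(-\frac{a_-a_+}{a_-+a_+}\Big).$$

*(i) If $e^{-a_-}\le\sigma_i\le e^{a_+}$ for all $i$ and $\mu<\mu_*$, then the NAOR method converges for every $b$ and every initial vector.*

*(ii) Let $\alpha\ge2$ and $\mu_*<\mu'\le1$. There are a GAVE in LCP form and a positive diagonal $\Omega$, with all $\sigma_i$ in this interval and $\mu<\mu'$, for which the method has an attracting cycle of period at least $5$.*

Both sharpness statements come from one construction. A slow oscillation passes through the rows with a surplus, and a fast one through the rows with a deficit. The absolute values convert each oscillation into the other.

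**Lemma 5.** *Let $\alpha\ge2$, $0\le\beta\le\alpha$ and $p\ge5$. Let $\zeta_1>1>\zeta_2>0$ and $\nu\in(0,1)$ satisfy*

$$\zeta_1^\nu\zeta_2^{1-\nu}=1,\qquad r:=f_{\zeta_1}(\theta_1)^\nu f_{\zeta_2}(\theta_2)^{1-\nu}<\mu'\le1.$$

*Then some GAVE in LCP form and some positive diagonal $\Omega$ have all $\sigma_i\in\{\zeta_1,1,\zeta_2\}$, satisfy $\mu<\mu'$, and give an attracting $p$-cycle.*

**Proof.** We take $\mathcal M=I-Q$, where $Q$ has zero diagonal, so that $D=2I$ and $D^{-1}C=|Q|$. Any positive diagonal $\Sigma$ is realized by the positive shift $\Omega=\Sigma+(1-2/\alpha)I$. For scalar sequences, put

$$(F_\sigma u)^{(k)}=\tfrac\sigma2(u^{(k+1)}-u^{(k)})+\tfrac12(u^{(k+1)}+u^{(k)}).$$

Row $i$ of (3) becomes

$$(F_{\sigma_i}x_i)^{(k)}=\sum_lQ_{il}\min\{x_l^{(k)},0\}+\frac\gamma2\sum_{l<i}Q_{il}\big(x_l^{(k+1)}-x_l^{(k)}\big)+\frac{b_i}2. \tag{14}$$

We regard $Q_{il}$ as the weight of an arc from node $l$ to node $i$.

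*Step 1: two signals.* Let $V_1$ be the space of real $p$-periodic sequences with frequencies $\pm\theta_1$. Let $V_2$ be the space with frequencies $\pm\theta_2$ and, for even $p$, also $\pi$. Each of these frequency sets generates the cyclic group $(2\pi/p)\mathbb Z/2\pi\mathbb Z$. So for $k\not\equiv l\pmod p$, the equation $u^{(k)}=u^{(l)}$ defines a proper subspace of $V_j$. We can therefore fix $\xi_j\in V_j$ taking $p$ distinct values. Fix two points, called knots, strictly inside each gap between consecutive values of $\xi_j$.

*Step 2: the graph.* For $j=1,2$, take a directed chain of $n_j\ge2$ nodes with $\sigma_i=\zeta_j$ and arcs of weight one. Add a bank of $2p-2$ nodes with $\sigma_i=1$, one for each knot of $\xi_j$. The last node of chain $j$ sends an arc of weight one to each node of bank $j$. Each node of bank $j$ sends an arc, with a weight chosen below, to the first node of chain $3-j$.

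Deleting the first arc of chain 1 leaves an acyclic graph. Number the nodes so that this is the only arc $l\to i$ with $l<i$. Define

$$(R_1u)^{(k)}=u^{(k)}+\tfrac\gamma2(u^{(k+1)}-u^{(k)}),\qquad R_2u=u.$$

The operator $R_1$ is invertible on $V_1$, because $1+\frac\gamma2(e^{\mathrm i\theta_1}-1)\neq0$. Put $\eta_j=R_j^{-1}F_{\zeta_j}^{n_j}\xi_j\in V_j$. Since $f_{\zeta_2}(\pi)\le f_{\zeta_2}(\theta_2)$, we have

$$\|\eta_j\|_\infty=O\big(f_{\zeta_j}(\theta_j)^{n_j}\big). \tag{15}$$

Here and below, the implied constants do not depend on $n_1,n_2$.

Let $h_j$ be the continuous function that is affine between consecutive knots of $\xi_j$ and equals $\eta_{3-j}^{(k)}$ on the whole knot interval containing $\xi_j^{(k-1)}$, for each $k$. It is constant on the two unbounded intervals. Hence

$$h_j(t)=h_j(+\infty)+\sum_aw_{j,a}\min\{t-a,0\},\qquad S_j:=\sum_a|w_{j,a}|=O(\|\eta_{3-j}\|_\infty), \tag{16}$$

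where $a$ runs over the knots. Give the arc leaving node $a$ of bank $j$ the weight $w_{j,a}$.

*Step 3: the cycle.* Assign the following sequences and right-hand sides, with a constant $c$ so large that all chain nodes stay negative.

| Node | Sequence | $b_i/2$ |
|---|---|---|
| first node of chain $j$ | $R_j^{-1}F_{\zeta_j}^{n_j-1}\xi_j-c$ | $h_{3-j}(+\infty)-c$ |
| node $l\ge2$ of chain $j$ | $F_{\zeta_j}^{n_j-l}\xi_j-c$ | $0$ |
| node $a$ of bank $j$ | $k\mapsto\xi_j^{(k-1)}-a$ | $c-a$ |

The operators $F_\sigma$ and $R_j$ commute and fix constants, and $F_1$ is the forward shift. This verifies (14) for the last two types of node. At the first node of chain $j$, both sides of (14) equal $\eta_j^{(k)}-c$, by (16). So we have a $p$-cycle, and none of its components vanishes.

*Step 4: attraction.* Perturb the initial vector slightly. After one step, all nodes of a bank carry the same perturbation. Each $h_j$ is constant near the values of $\xi_j$. Hence, while the perturbation is small, the first node of each chain receives its unperturbed input.

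The perturbation then obeys the constant-coefficient linear recursion obtained by deleting the arcs that leave the banks. That graph is acyclic, so the eigenvalues of the recursion are $(\sigma_i-1)/(\sigma_i+1)\in(-1,1)$. A sufficiently small perturbation therefore stays small and tends to zero.

*Step 5: the index.* Every simple cycle of the graph passes through both chains and has length $\ell=n_1+n_2+2$. Consequently

$$\rho(|Q|)^\ell=S_1S_2,\qquad \rho(\Sigma^{-1}|Q|)^\ell=S_1S_2\,\zeta_1^{-n_1}\zeta_2^{-n_2}.$$

Take $n_1=\lfloor\nu\ell\rfloor$ and let $\ell\to\infty$. The factor $\zeta_1^{-n_1}\zeta_2^{-n_2}$ stays bounded, and $S_1S_2=O(r^\ell)$ by (15) and (16). Thus $\mu<\mu'$ for large $\ell$. In particular, the standing assumption $\rho<1$ holds. □

**Proof of Theorem 3.** (i) We may assume that $\mu$ is finite. If $\{x,x'\}$ is a 2-cycle, write $|x|-|x'|=S(x-x')$ with $S$ diagonal and $|S|\le I$. Then $T_S(x-x')=-(x-x')$, so $\mu\ge1$ by Theorem 1(i).

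For $p\ge3$, put $u^{(k)}=x^{(k+2)}-x^{(k)}$, and let $y_i$ be the Euclidean norm of $u_i$ over one period. Then $y\neq0$. The discrete Fourier transform of $u$ vanishes at the frequencies $0$ and $\pi$, so it is supported on $\theta_1\le|\theta|\le\theta_2$.

Subtract (3) at time $k$ from (3) at time $k+2$, and take the norm of row $i$ over one period. By Parseval's identity and Lemma 3(i), the left side has norm at least $\mu_pd_i\sigma_i^sy_i$. Since $0\le\gamma\le1$ and the absolute value is 1-Lipschitz, the right side has norm at most $(Cy)_i$. Thus $\mu_py\le\Sigma^{-s}D^{-1}Cy$. Lemma 1(i) and (5) give $\mu_p\le\mu$.

(ii) Apply Lemma 5 to the numbers given by Lemma 3(ii). □

**Proof of Theorem 4.** (i) Let $s=a_-/(a_-+a_+)$. On $[-a_-,a_+]$, the concave function $\min\{0,t\}$ lies above its chord $st+\log\mu_*$. Hence $\min\{1,\sigma_i\}\ge\mu_*\sigma_i^s$. By (5),

$$\rho\big(\min\{D,W\}^{-1}C\big)\le\mu/\mu_*<1,$$

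so Theorem 2(a) applies.

(ii) Take $\zeta_1=e^{a_+}$, $\zeta_2=e^{-a_-}$ and $\nu=s$. As $p\to\infty$, we have $\theta_1\to0$ and $\theta_2\to\pi$. The number $r$ in Lemma 5 therefore tends to $\zeta_2^{1-\nu}=\mu_*$, and the lemma applies for large $p$. □

**Remark 2.** (i) For even $p\ge4$, we have $t_2=1-t_1$, and the minimum in (6) is attained at $\nu=1/2$. For $p=5$, equation (8) gives $s=2/3$, and $\mu_5^6=\frac{27}{4}t_1^2(1-t_1)$. Thus

$$\mu_p=\sqrt{\sin(2\pi/p)}\quad(p\ge4\text{ even}),\qquad \mu_5=(135/256)^{1/6}\approx0.899.$$

(ii) In general, $\mu_p^2\le Z(1/2)=\cos\frac{\theta_2-\theta_1}2$, which tends to zero. So attracting cycles occur for arbitrarily small $\mu$, and symmetrizability cannot be dropped from Theorem 2(b) or (c).

(iii) If all $\sigma_i\ge1$, or all $\sigma_i\le1$, then $\mu<1$ implies convergence by Theorem 2(a). By Theorem 4(ii), for $\alpha\ge2$ this implication fails on every interval that has $1$ in its interior. Thus, for unrestricted matrices, the linear test stops being reliable exactly when the rows may lie on both sides of the level $\frac{\alpha-1}{\alpha}D$ found in [4].

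## 5. Examples

All quantities in this section are evaluated from closed formulas.

**Example 1** (Convergence without a contracting norm). Let $1/\sqrt2<c<1$, $\alpha=\beta=2$, and

$$A=I,\qquad B=\begin{pmatrix}0&c\\c&0\end{pmatrix},\qquad\Omega=\operatorname{diag}(1/4,\,1).$$

Then $W=\operatorname{diag}(1/2,2)$ and $\mu=c$, so the method converges globally by Theorem 2(b). For $S=\operatorname{diag}(-1,1)$, however,

$$T_S=GS,\qquad T_{-S}=SG,\qquad G=\frac13\begin{pmatrix}1&4c\\2c&1\end{pmatrix}.$$

Thus $T_ST_{-S}=G^2$, and $\rho(G)=(1+2\sqrt2\,c)/3>1$. In every induced norm, one of these two Jacobians has norm greater than one. So the iteration map is not nonexpansive in any norm, and both criteria in (2) fail.

**Example 2** (The five-point matrix). Let $\hat{\mathcal M}$ be the five-point Laplacian on an $m\times m$ grid, $m\ge4$, with diagonal entries $4$. Take the LCP form with $\mathcal M=\hat{\mathcal M}/4$, so that $D=2I$ and $\rho=\cos\frac\pi{m+1}$.

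Color the grid as a checkerboard. Let $\Omega_{ii}$ equal $3/2$ on red nodes and $3$ on black nodes. The two ratios are $\sigma_r=\frac12+\frac2\alpha$ and $\sigma_b=2+\frac2\alpha$. Since the grid is bipartite, $\rho(W^{-1}C)=\rho/\sqrt{\sigma_r\sigma_b}<1$ for every $\alpha$. Table 1 compares the resulting ranges.

**Table 1.** Guaranteed ranges of $\alpha>0$ for the NSOR method in Example 2.

| Result | Range | Upper limit for $m=100$ |
|---|---|---|
| Zhou, Wu and Li [3] | $\alpha<2/(1+\rho)$ | $1.0002$ |
| Chen, Peng and Yu [4] | $\alpha\le4$ | $4$ |
| Comparison matrix, Theorem 2(a) | $\alpha<4/(2\rho^2-1)$ | $4.008$ |
| Theorem 2(b) | every $\alpha$ | $\infty$ |

**Example 3** (A 5-cycle with two absolute values). Let $n=22$, $\alpha=\beta=2$ and $\varphi=(1+\sqrt5)/2$. Let $\Omega=\Sigma/2$, where $\sigma_i=\zeta_1=\varphi^3/\sqrt5$ for $i\le12$ and $\sigma_i=\zeta_2=1/\sqrt5$ for $i>12$. Put $\xi_j^{(k)}=\cos(2\pi jk/5)$ for $j=1,2$.

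At the frequency $2\pi/5$, the symbol of $F_{\zeta_1}$ is $\mathrm i\sqrt{\zeta_1}$. At $4\pi/5$, the symbol of $F_{\zeta_2}$ is $(\sqrt5\varphi)^{-1/2}e^{7\pi\mathrm i/10}$. Hence

$$F_{\zeta_1}^{12}\xi_1=\lambda_1\xi_1,\qquad F_{\zeta_2}^{10}\xi_2=\lambda_2\xi_2,\qquad\lambda_1=\zeta_1^6,\quad\lambda_2=-(\sqrt5\varphi)^{-5}.$$

Let $a=(3\sqrt5-7)/8$ and $h(t)=1+\varphi^2(|t-a|+a-1)$. The function $h$ fixes $1$ and interchanges $\cos\frac{2\pi}5$ and $\cos\frac{4\pi}5$. So it interchanges $\xi_1$ and $\xi_2$.

Take $A=I-U$, where the only nonzero entries of $U$, $B$ and $b$ are

$$U_{i,i+1}=1\ \ (i\le21,\ i\ne12),\qquad B_{12,13}=\varphi^2\lambda_1,\qquad B_{22,1}=\varphi^2\lambda_2,$$

$$b_{12}=\lambda_1h(a)-a,\qquad b_{22}=\lambda_2h(a)-a.$$

The sequences $x_i=F_{\zeta_1}^{i-1}\xi_1-a$ for $1\le i\le12$ and $x_{12+i}=F_{\zeta_2}^{i-1}\xi_2-a$ for $1\le i\le10$ satisfy (3), so they form a 5-cycle. On the other hand,

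$$\rho^{22}=\varphi^{17}5^{-11/2}\approx0.511,\qquad\rho(W^{-1}C)^{22}=\varphi^{-19}5^{11/2}\approx0.747.$$

Thus $\mu<1$. The equation is uniquely solvable and every frozen-sign iteration converges, but the NSOR method cycles.

## 6. Concluding Remarks

We have examined whether the shift in the NAOR method must be large in every row. For matched pairs with symmetrizable moduli, a surplus compensates for a deficit as well as it does in the linear test. For general pairs and $0\le\beta\le\alpha$, that test still rules out the periods 2, 3 and 4. For $\alpha\ge2$ it rules out no longer period, and Theorems 3 and 4 give the exact margins needed.

Two questions remain open. For symmetrizable $C$ and pairs that are not matched, Theorem 2(c) requires $\mu<1/\sqrt2$, and we do not know whether $\mu<1$ suffices. We also do not know the smallest dimension in which a cycle can occur with $\mu<1$. Example 3 shows that it is at most 22.
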